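# The Error Floor of Order-Blind Classification for LLM Token Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Akrout and Wilson model the token embeddings of a large language model (LLM) as a Gaussian linear dynamical system (DS). They argue from one-token marginals that classifiers which ignore the dynamics have an error floor. We determine this floor for classifiers that see all $L$ tokens but not their order. For any two stable systems with equal marginals, we prove a positive lower bound on the error that holds for every $L$ and has no explicit dependence on the dimension. The floor can be doubly exponentially small in the dynamical discriminability $\delta^2$, even when the one-token error is $1/2$. Against independent tokens, we find the optimal order-blind error exponent for every fully observed system and every length, up to terms polynomial in the mutual information of consecutive tokens. The exponent grows linearly in $L$, then sublinearly, and then saturates at the ratio of the determinants of the stationary and noise covariances. Finally, for every fully observed pair with equal marginals, we express the exact limiting error through the two Koopman operators.

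## 1 Introduction

Deciding which of two dynamical systems produced a trajectory is a classical testing problem that has recently been applied to LLMs. Wilson and Akrout (2026) detect hallucinations by comparing the prediction residuals of two linear models of token embeddings. Akrout and Wilson (2026) explain the method through a contrast. Its error decays exponentially in the response length $L$, whereas a classifier that uses only a one-token marginal is no better than chance when the marginals agree. They read the second fact as a floor for all classifiers that ignore the dynamics.

A classifier can, however, ignore the order and still use every token. Mean pooling, histograms, and likelihoods that treat tokens as i.i.d. all do so. We call such classifiers *order-blind*. The one-token bound does not apply to them, which leaves three questions:

*i) Is there a floor at all?* An unordered response contains more and more correlated pairs as it grows, so its classification error might tend to zero.

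*ii) How much does the order contribute?* In high dimension, consecutive tokens can be recognized from their values, so shuffling might lose little.

*iii) What survives in a very long response?* Some part of the dynamics must determine the limiting error.

Our contributions are:

- **Result 1 (Floor for every length).** With equal marginals, the order-blind error exponent is bounded by an explicit quantity $\Phi_L$, up to a polynomial in the mutual information of consecutive states. This quantity stays bounded as $L\to\infty$.
- **Result 2 (Matching separability).** The bound is attained, up to such polynomials, when the competing system has independent tokens or a sufficiently smaller $\Phi_L$. For weak correlations in high dimension, transitions occur at $L\approx e^{\delta^2/2}$ and $L\approx e^{3\delta^2/2}$, and the floor is $\exp(-e^{(1+o(1))\delta^2})$.
- **Result 3 (Exact limit).** The optimal error converges to that of a test between two Gaussian measures built from the Koopman operators.

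*Notation:* The *bag* of a sequence is the multiset of its entries. For a law $Q$ on $(\mathbb R^d)^L$, $\bar Q$ is the law after a uniformly random permutation of the $L$ entries. We write $\gamma=\mathcal N(0,\mathbf I_d)$, $D$ for Kullback–Leibler divergence, and $W$ for quadratic Wasserstein distance with the unnormalized Euclidean cost. The density of a pair is always taken relative to the product of its marginals. Integrals and norms $\|\cdot\|_p$ of functions of the pair refer to that product.

## 2 Prior work

**Testing with a hidden permutation.** The closest results concern the *broken sample* problem, in which the two halves of i.i.d. pairs are observed without their pairing. Bai and Hsing (2005) bounded the second moment of the likelihood ratio uniformly in the sample size. Jiao, Wu and Xu (2025) found the sharp detection criterion and used Gaussian limits of empirical averages to approach the optimal power. Result 3 is an analogue of that limit for a single trajectory. Gong, Wu and Xu (2026) treat an unknown linear dependence, and Han and Niles-Weed (2024) bound the $\chi^2$ divergence of shuffled independent observations from i.i.d. ones.

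These bounds concern independent observations or pairs, while all the tokens of a trajectory are dependent. The second moment method also fails for trajectories. For a scalar chain with marginal $\gamma$ and coefficient $a>1/3$, the normalized sample mean has limiting variance $(1+a)/(1-a)>2$. The $\chi^2$ divergence of the bag from an i.i.d. bag is therefore infinite for large $L$. We apply broken-sample bounds at every scale of the trajectory and combine the scales in Wasserstein distance.

**Dynamics without order.** Huang and Schneider (2009) proposed algorithms for learning linear systems from unordered data. Bagaria et al. (2020) studied recovery of a hidden Hamiltonian cycle with independent edge weights. We know of no earlier determination of the error exponent for a shuffled trajectory.

## 3 Problem setup and outline

### 3.1 The two dynamical systems

We use the model of Akrout and Wilson (2026). Under hypothesis $\mathcal H_i$, $i\in\{c,h\}$,

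$$\mathbf z_{t+1}=\mathbf A_i\mathbf z_t+\boldsymbol\xi_t,\qquad \mathbf y_t=\mathbf P\mathbf z_t\in\mathbb R^d,$$

where $\mathbf P$ extracts the observable coordinates.

**Assumption 1.** Each $\mathbf A_i$ has spectral radius below one. The noise is i.i.d. $\mathcal N(\mathbf m_i,\boldsymbol\Sigma_i)$ with $\boldsymbol\Sigma_i\succ0$, and the process is stationary.

Let $\mathbf G_i$ be the stationary covariance of $\mathbf z_t$, let $p_i$ be the law of $\mathbf y_t$, and put $\mathbf B_i=\mathbf G_i^{-1/2}\mathbf A_i\mathbf G_i^{1/2}$. The Lyapunov equation gives

$$\mathbf I-\mathbf B_i\mathbf B_i^\top=\mathbf G_i^{-1/2}\boldsymbol\Sigma_i\mathbf G_i^{-1/2}\succ0.$$

We may therefore fix $r\in(0,1)$ with $\|\mathbf B_c\|,\|\mathbf B_h\|\le r$. **The positive constants $c,C$ depend only on $r$** and may change from line to line.

### 3.2 Order-blind classification as a hypothesis test

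Let $Q_i$ be the law of $(\mathbf y_1,\dots,\mathbf y_L)$, with $L\ge2$. An order-blind classifier is any function of the bag. It may know both systems and use unlimited computation. With equal priors, the smallest error of such a classifier is

$$e_L=\tfrac12\big(1-d_{\rm TV}(\bar Q_c,\bar Q_h)\big).$$

### 3.3 Outline

Section 4 defines $\Phi_L$, and Sections 5–7 state the three results. All three use one estimate, proved in Appendix A: a shuffled trajectory can be coupled to an i.i.d. sample so that the expected *total* squared displacement is bounded independently of $L$.

## 4 The order-blind discriminability

**Definition 1.** Let $r_1,r_2,\dots$ be the singular values of $\mathbf B$ for one system. Set

$$\mathcal I=-\frac12\sum_a\log(1-r_a^2)=\frac12\log\frac{\det\mathbf G}{\det\boldsymbol\Sigma},\qquad \psi(\theta)=\theta\mathcal I-\frac12\sum_a\log(1-\theta^2r_a^2).$$

The *order-blind discriminability* of the system is

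$$\Phi_L=\min_{0\le\theta\le1}L^{1-\theta}e^{\psi(\theta)}.$$

For the two systems we write $\Phi_L^c,\Phi_L^h$, and we put $J=2+\max(\mathcal I_c,\mathcal I_h)$.

Here $\mathcal I$ is the mutual information of consecutive states, and $\sum_ar_a^2\le2\mathcal I\le C\sum_ar_a^2$. Let $k$ be the density of any Gaussian pair with canonical correlations $r_a$. Passing to sums and differences of canonical coordinates shows that, under the joint law,

$$\log k=\mathcal I+\frac12\sum_ar_a(g_a^2-g_a'^2),\qquad\text{so that}\qquad\int k^{1+\theta}=e^{\psi(\theta)}.\tag{1}$$

The $g_a,g_a'$ are independent standard normals, and the second identity holds for $0\le\theta<1/\max_a r_a$.

For intuition, a bag hides about $L$ consecutive pairs among $L^2$ candidates. A pair stands out once its likelihood ratio $k$ exceeds $L$, so the total evidence is roughly $\int k\min(k,L)$. The quantity $\Phi_L$ is the Chernoff bound for this integral. A similar truncation governs sparse mixture detection (Donoho and Jin, 2004).

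Since $\psi$ is convex and nonnegative,

$$1\le\Phi_L\le\min\Big(L,\frac{\det\mathbf G}{\det\boldsymbol\Sigma}\Big).$$

We have $\Phi_L=L$ when $\log L\le\mathcal I$, and $\Phi_L=\det\mathbf G/\det\boldsymbol\Sigma$ when $\log L\ge\psi'(1)$.

## 5 An error floor for every sequence length

**Result 1 (Order-blind floor).** *Under Assumption 1, for every $L\ge2$,*

$$D(\bar Q_c\|\bar Q_h)\le CJL\,D(p_c\|p_h)+CJ^4\big(\Phi_L^c+\Phi_L^h\big).$$

*In particular, if $p_c=p_h$, then*

$$e_L\ \ge\ \frac14\exp\!\big(-CJ^4(\Phi_L^c+\Phi_L^h)\big)\ \ge\ \frac14\exp\!\Big(-CJ^4\Big[\frac{\det\mathbf G_c}{\det\boldsymbol\Sigma_c}+\frac{\det\mathbf G_h}{\det\boldsymbol\Sigma_h}\Big]\Big).$$

*Proof.* See Appendix B. ∎

Only a difference between the marginals can supply unbounded evidence to an order-blind classifier. This holds for any $\mathbf P$, even though the observables need not be Markov.

The result also makes precise the remark of Akrout and Wilson that methods which discard the dynamics must sample several responses. Divergence adds over independent responses. With equal marginals, error $\epsilon$ therefore requires at least $cJ^{-4}e^{-2J}\log\frac1{4\epsilon}$ unordered responses, however long they are. One sufficiently long ordered response suffices whenever the observable processes differ.

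## 6 Doubly exponential separability without token order

We next show that Result 1 cannot be improved beyond powers of $J$.

**Result 2 (Order-blind separability).** *Under Assumption 1, suppose $\mathbf P=\mathbf I$ and $p_c=p_h$. For every $L\ge2$,*

$$\log\frac1{e_L}\ \ge\ cJ^{-5/2}\,\Phi_L^c-CJ^3\,\Phi_L^h.$$

*In particular, when $\mathbf A_h=0$,*

$$cJ^{-5/2}\,\Phi_L^c-CJ^3\ \le\ \log\frac1{e_L}\ \le\ CJ^4\,\Phi_L^c.\tag{2}$$

*Proof.* See Appendix C. ∎

When $\mathbf A_h=0$, the ordered sequences satisfy $D(Q_c\|Q_h)=(L-1)\mathcal I_c$. Thus for $CJ^6\le L\le e^{\mathcal I_c}$, discarding the order reduces the exponent by at most a power of $J$. The following corollary describes all lengths in terms of $\delta^2$.

**Corollary 1 (Three regimes).** *Let $\mathbf P=\mathbf G_c=\mathbf G_h=\mathbf I$, $\mathbf m_c=\mathbf m_h=0$ and $\mathbf A_h=0$, so that the dynamical discriminability of Akrout and Wilson is $\delta^2=\|\mathbf A_c\|_F^2$. Consider any sequence of such problems with $\delta\to\infty$, $\|\mathbf A_c\|\to0$ and $(\log L)/\delta^2\to\lambda\in[0,\infty]$. Then*

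$$\frac{\log\log(1/e_L)}{\delta^2}\longrightarrow\begin{cases}\lambda,&\lambda\le\frac12,\\[2pt] \lambda-\frac12\big(\lambda-\frac12\big)^2,&\frac12\le\lambda\le\frac32,\\[2pt] 1,&\lambda\ge\frac32.\end{cases}$$

*Proof.* See Appendix C. ∎

For example, $\mathbf A_c$ may be $\delta/\sqrt d$ times any orthogonal matrix, with $d/\delta^2\to\infty$. The one-token error is then exactly $1/2$, while the order-blind floor is $\exp(-e^{(1+o(1))\delta^2})$.

## 7 The limit of long responses

Suppose again that $\mathbf P=\mathbf I$ and $p_c=p_h$, and change coordinates so that this marginal is $\gamma$. The Koopman operator

$$K_if(\mathbf x)=\mathbb E_i[f(\mathbf z_{t+1})\mid\mathbf z_t=\mathbf x]$$

acts on square-integrable functions of mean zero. Its norm is at most $r$, and by (1) its squared Hilbert–Schmidt norm is $e^{2\mathcal I_i}-1$. Define

$$\mathcal C_i=I+\sum_{m\ge1}\big(K_i^m+K_i^{*m}\big).$$

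Let $(H_\alpha)_{\alpha\ne0}$ be the nonconstant orthonormal Hermite polynomials. Let $\nu_i$ be the law of the centered Gaussian sequence with covariances $\langle H_\alpha,\mathcal C_iH_\beta\rangle$.

**Result 3 (Exact limiting error).** *For every fixed pair of systems as above,*

$$\lim_{L\to\infty}e_L=\tfrac12\big(1-d_{\rm TV}(\nu_c,\nu_h)\big).$$

*The limit lies between $\frac14\exp(-C\|\mathcal C_c-\mathcal C_h\|_{\rm HS}^2)$ and $\frac12\exp(-c\|\mathcal C_c-\mathcal C_h\|_{\rm HS}^2)$.*

*Proof.* See Appendix D. ∎

This covers pairs with equal singular values, such as two rotations with the same scaling, for which Result 2 gives no information. A long bag reveals the dynamics only through one draw of the fluctuations of its pooled features.

## 8 Conclusion

Classifiers that ignore token order do have an error floor, but it cannot be read off from one-token marginals. Against independent tokens, their optimal exponent is $\Phi_L$ up to powers of $J$. It keeps pace with the ordered exponent until $L\approx e^{\mathcal I}$ and saturates at $e^{2\mathcal I}$.

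**Limitations and future directions.** We have not optimized the powers of $J$ or the dependence on $r$. At finite $L$, the matching bound requires full observation and a gap between $\Phi_L^c$ and $\Phi_L^h$. Result 2 concerns the optimal classifier, and we do not give an efficient one with the same exponent. The transport and smoothing steps use Gaussian noise.

# Appendices

## Appendix A: Transporting a shuffled trajectory to an i.i.d. sample

Put

$$\kappa=\frac{1+r}{1-r},\qquad s_0=\frac{1-r}{2\kappa J}.$$

Fix one system, and let $\mathbf x_t$ be an affine image of $\mathbf y_t$ with law $\gamma$. Then $\mathbf x_t=\mathbf V\tilde{\mathbf z}_t$, where $\tilde{\mathbf z}_t=\mathbf G^{-1/2}(\mathbf z_t-\mathbb E\mathbf z_t)$ and $\mathbf V\mathbf V^\top=\mathbf I$. The spectral density of $\tilde{\mathbf z}$ is

$$\mathbf I+\sum_{m\ge1}\big(\mathbf B^me^{-im\omega}+\mathbf B^{\top m}e^{im\omega}\big)=(\mathbf I-\mathbf Be^{-i\omega})^{-1}(\mathbf I-\mathbf B\mathbf B^\top)(\mathbf I-\mathbf Be^{-i\omega})^{-*}.\tag{3}$$

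The left side is at most $\kappa\mathbf I$ and the right side is at least $\kappa^{-1}\mathbf I$. The spectral density $\mathbf F$ of $\mathbf x$ obeys the same bounds.

For $0\le s\le s_0$, let $\mathbf x^{(s)}$ be the centered stationary Gaussian process with spectral density $\mathbf F_s=(\mathbf F-s\mathbf I)/(1-s)$. Let $Q^{(s)}$ be the law of its first $L$ terms. With independent $\mathbf g_t\sim\gamma$,

$$\mathbf x\overset{d}{=}\sqrt{1-s}\,\mathbf x^{(s)}+\sqrt s\,\mathbf g.\tag{4}$$

The process $\mathbf x^{(s)}$ has marginal $\gamma$. Its spectral density and its lag covariances $\boldsymbol\Gamma_m$, $m\neq0$, satisfy

$$(2\kappa)^{-1}\mathbf I\preceq\mathbf F_s\preceq2\kappa\mathbf I,\qquad\|\boldsymbol\Gamma_m\|\le2r^{|m|},\qquad\|\boldsymbol\Gamma_m\|_F\le C\sqrt J\,r^{|m|}.\tag{5}$$

**Proposition 1.** *For $0\le s\le s_0$, $\ W^2(\bar Q^{(s)},\gamma^L)\le CJ^3\Phi_L$.*

We first record bounds for two adjacent blocks of tokens. By the Markov property of $\tilde{\mathbf z}$, the whitened cross-covariance of adjacent blocks of $\mathbf x$ is $\mathbf U\mathbf B^\top\mathbf U'$ for some contractions $\mathbf U,\mathbf U'$. Their canonical correlations are therefore at most $r_a$, term by term in decreasing order.

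Subtracting $s\mathbf I$ from the block covariances increases each canonical correlation by a factor at most $(1-s\kappa)^{-1}\le1+1/J$. All of them remain at most $r'=2r/(1+r)<1$. By (1) and $\sum_ar_a^2\le2J$, the density $k$ of adjacent blocks of $\mathbf x^{(s)}$ satisfies

$$\int k^{1+\theta}\le Ce^{\psi(\theta)}\quad(0\le\theta\le1),\qquad\int k^{2+c}\le e^{CJ}.\tag{6}$$

The maximal correlation of Gaussian blocks equals their largest canonical correlation, so it is at most $r'$. This bound passes to the *bags* of the two blocks. So does (6), by Jensen's inequality.

**Lemma 1.** *Let $Q$ be a Gaussian law on $(\mathbb R^d)^L$ with covariance at most $\beta\mathbf I$, and let $T$ be a statistic that determines the bag. For any law $Q'$,*

$$W^2(\bar Q',\bar Q)\le2\beta\,D(T_\#Q'\|T_\#Q).$$

*Proof.* Assume the right side is finite. Let $Q''$ have density $\frac{dT_\#Q'}{dT_\#Q}\circ T$ relative to $Q$. Then $\bar Q''=\bar Q'$ and $D(Q''\|Q)=D(T_\#Q'\|T_\#Q)$. Talagrand's (1996) inequality gives $W^2(Q'',Q)\le2\beta D(Q''\|Q)$. Apply the same random permutation to both sides of the coupling. ∎

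**Lemma 2.** *Let $(X_a,Y_a)_{a\le n}$ be i.i.d. pairs with square-integrable density $k$, where $n\le L$. Let $\mathcal D$ be the divergence of the law of the two multisets $(\{X_a\},\{Y_a\})$ from the product of their laws.*

*(a) If the maximal correlation of a pair is at most $r'<1$, then $\mathcal D\le\|k-1\|_2^2/(1-r'^2)$.*

*(b) For $0<\theta\le1$ and $M=L^{1-\theta}\int k^{1+\theta}$, we have $\mathcal D\le M(2+\log n+1/\theta)$.*

*Proof.* The likelihood ratio is the normalized permanent $\operatorname{per}[k(X_a,Y_b)]/n!$. Let $K$ be the operator with kernel $k$, and let $1=\lambda_0\ge\lambda_1\ge\cdots$ be its singular values.

Part (a) follows from a formula of Bai and Hsing (2005), given in general form by Jiao, Wu and Xu (2025, Theorem 1). Under independence, the second moment of the likelihood ratio is the coefficient of $u^n$ in $\prod_{j\ge0}(1-u\lambda_j^2)^{-1}$. This coefficient is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}$, and its logarithm bounds $\mathcal D$. Now use $\lambda_1\le r'$ and $\sum_{j\ge1}\lambda_j^2=\|k-1\|_2^2$.

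For (b), let $\tilde k=\min(k,L)$, with operator $\tilde K$. Then

$$\log\operatorname{per}[k]\le\log\operatorname{per}[\tilde k]+\sum_{a,b}\log_+\frac{k(X_a,Y_b)}L.$$

The terms with $a=b$ have total mean at most $M/\theta$, since $\log_+u\le u^\theta/\theta$. The others have total mean at most $n^2\int(k/L)^{1+\theta}\le M$.

For a permutation $\sigma$, the expectation of $\prod_a\tilde k(X_a,Y_{\sigma(a)})$ factors over cycles. A cycle of length $\ell$ contributes $\operatorname{tr}(\tilde KK^*)^\ell$. For $\ell=1$ this is $\int k\tilde k\le M$. For $\ell\ge2$ it is at most $\|\tilde K\|_{\rm HS}^2\le\int k\tilde k\le M$, because $K$ and $\tilde K$ are contractions. Hence

$$\mathbb E\frac{\operatorname{per}[\tilde k]}{n!}\le\frac1{n!}\sum_\sigma M^{\#\mathrm{cycles}(\sigma)}=\prod_{j=1}^n\Big(1+\frac{M-1}j\Big)\le e^{M(1+\log n)}.$$

Jensen's inequality completes the proof. ∎

The next lemma says that a long bag forgets its endpoints. It is a quantitative relative of the zero–one laws for permutation-invariant events of Markov chains (Blackwell and Freedman, 1964).

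**Lemma 3.** *Let $k_n$ be the density of the bags of two adjacent blocks of $\mathbf x^{(s)}$, of lengths $n$ and $n'\in\{n,n+1\}$. Then $\|k_n-1\|_2^2\le e^{CJ}n^{-c}$.*

*Proof.* By (6), we may assume $n\ge C_1J^2$ for a large constant $C_1$. Let $\mathbf S$ be the covariance of the two blocks, either under their true law or after making them independent. We compare both choices with one reference law.

Let $\mathbf R$ be the covariance of two independent *cyclic* blocks of the same lengths. A cyclic block of length $\ell$ has $(i,j)$ covariance $\sum_{q\in\mathbb Z}\boldsymbol\Gamma_{i-j+q\ell}$. The eigenvalues of $\mathbf R$ are those of $\mathbf F_s$ at Fourier frequencies, so they lie in $[c,C]$. Moreover, $\mathbf R$ commutes with cyclic rotation of either block.

Let $b(i)$ be the distance from position $i$ to the nearer end of its block. Every lag occurring in $(\mathbf S-\mathbf R)_{ij}$ is nonzero and has absolute value at least $b(i)+b(j)$. By (5),

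$$\|(\mathbf S-\mathbf R)_{ij}\|_F\le C\sqrt J\,r^{b(i)+b(j)}.$$

Put $m=\lceil\sqrt n\rceil$, and let $\mathbf D$ retain only the entries of $\mathbf S-\mathbf R$ with $b(i),b(j)<m$. Then $\|\mathbf D\|_F\le C\sqrt J$ and $\|\mathbf S-\mathbf R-\mathbf D\|_F\le C\sqrt Jr^m$.

By (5), $\mathbf F_s$ and hence $\mathbf F_s^{-1/2}$ are $C$-Lipschitz in operator norm. The Fejér mean of degree $m$ approximates $\mathbf F_s^{-1/2}$ within $C/\sqrt m$. It defines a symmetric matrix $\mathbf H$, circulant on each block with cyclic bandwidth $m$, such that $\|\mathbf H-\mathbf R^{-1/2}\|\le C/\sqrt m$. For $\mathbf E=\mathbf H\mathbf D\mathbf H$ we obtain

$$\|\mathbf E\|_F^2\le CJ,\qquad\|\mathbf R^{-1/2}\mathbf S\mathbf R^{-1/2}-\mathbf I-\mathbf E\|_F\le C\sqrt{J/m}.$$

For large $C_1$, the spectrum of $\mathbf I+\mathbf E$ lies in $[c,C]$. Put $\mathbf S'=\mathbf R^{1/2}(\mathbf I+\mathbf E)\mathbf R^{1/2}$. Pinsker's inequality gives

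$$d_{\rm TV}\big(\mathcal N(0,\mathbf S),\mathcal N(0,\mathbf S')\big)\le C\sqrt{J/m}.$$

Let $w$ be the density of $\mathcal N(0,\mathbf S')$ relative to $\mathcal N(0,\mathbf R)$. It depends only on the coordinates of $\mathbf R^{-1/2}\mathbf x$ in one arc of $4m$ positions in each block. Rotating both blocks by multiples of $4m$ therefore gives $N=\lfloor n/(4m)\rfloor$ copies $w_1,\dots,w_N$ that are i.i.d. under $\mathcal N(0,\mathbf R)$. They have mean one. For a small $\varepsilon=\varepsilon(r)>0$,

$$\mathbb Ew^{1+\varepsilon}=\prod_{\lambda\in\operatorname{spec}\mathbf E}(1+\lambda)^{-\varepsilon/2}(1-\varepsilon\lambda)^{-1/2}\le e^{C\|\mathbf E\|_F^2}\le e^{CJ},$$

since the terms linear in $\lambda$ cancel in the logarithm. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_a(w_a-1)|^{1+\varepsilon}\le2N\,\mathbb E|w-1|^{1+\varepsilon}$. It follows that

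$$\mathbb E\Big|\frac1N\sum_aw_a-1\Big|\le e^{CJ}n^{-c}.$$

Rotation changes neither bag, so the densities $w$ and $\frac1N\sum_aw_a$ induce the same law on the pair of bags. For both choices of $\mathbf S$, the law of this pair is thus within $e^{CJ}n^{-c}$ of its law under $\mathcal N(0,\mathbf R)$ in total variation. Hence $\|k_n-1\|_1\le e^{CJ}n^{-c}$. Interpolating with the bound on $\|k_n\|_{2+c}$ from (6) proves the lemma. ∎

*Proof of Proposition 1.* Start with the interval $\{1,\dots,L\}$. At each step, split every interval of length $\ell\ge2$ into halves of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. After $t$ steps, all lengths equal $\lfloor L/2^t\rfloor$ or $\lceil L/2^t\rceil$. After $t_*=\lceil\log_2L\rceil$ steps, all lengths equal one.

Let $Q_t$ make the intervals at step $t$ independent, each distributed as a block of $\mathbf x^{(s)}$. Then $Q_0=Q^{(s)}$ and $Q_{t_*}=\gamma^L$. Every $Q_t$ has covariance at most $2\kappa\mathbf I$.

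For each length $\ell\ge2$ present at step $t$, record two multisets: the bags of the left halves and the bags of the right halves. Record also the unsplit single tokens. This statistic $T$ determines the whole bag. The divergence $\mathcal D_t=D(T_\#Q_t\|T_\#Q_{t+1})$ is a sum of at most two divergences of the form in Lemma 2, where $X_a$ and $Y_a$ are the bags of adjacent halves. We bound it in two ways.

First, $\mathcal D_t\le CJ\Phi_L$. If $\log L\ge\psi'(1)$, then $\Phi_L=e^{\psi(1)}$ and this follows from Lemma 2(a) and (6). Otherwise $\log L\le CJ$. Apply Lemma 2(b) with $\theta=\max(\theta_*,1/J)$, where $\theta_*$ attains $\Phi_L$. Since $\psi(1/J)\le C$, (6) gives $M\le C\Phi_L$, as required.

Second, the halves have length at least $c\,2^{t_*-t}$. Lemmas 2(a) and 3 give $\mathcal D_t\le e^{CJ}2^{-c(t_*-t)}$.

Lemma 1 and the triangle inequality now yield

$$W(\bar Q^{(s)},\gamma^L)\le C\sum_{u\ge1}\min\big(\sqrt{J\Phi_L},\ e^{CJ}2^{-cu}\big)\le CJ\sqrt{J\Phi_L}.\qquad∎$$

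## Appendix B: Proof of the order-blind floor

We convert transport into divergence by Gaussian smoothing, a standard device (see Bobkov, Gentil and Ledoux, 2001).

After a common affine change of coordinates, $p_h=\gamma$ and $p_c=\mathcal N(\boldsymbol\mu,\mathbf M^2)$ with $\mathbf M\succ0$. Take $s=s_0$. By Proposition 1 and the triangle inequality, there is a coupling $(\mathbf u,\mathbf v)$ of $\bar Q_c^{(s)}$ and $\bar Q_h^{(s)}$ with

$$\mathbb E\|\mathbf u-\mathbf v\|^2\le CJ^3(\Phi_L^c+\Phi_L^h).$$

By (4), the sequences

$$\big(\boldsymbol\mu+\mathbf M(\sqrt{1-s}\,\mathbf u_t+\sqrt s\,\mathbf g_t)\big)_t\qquad\text{and}\qquad\big(\sqrt{1-s}\,\mathbf v_t+\sqrt s\,\mathbf g_t\big)_t$$

have laws $\bar Q_c$ and $\bar Q_h$. Both are Gaussian conditionally on $(\mathbf u,\mathbf v)$. Joint convexity of $D$, together with $\mathbf u_t\sim\gamma$, gives

$$\begin{aligned}D(\bar Q_c\|\bar Q_h)&\le L\,D(\mathcal N(0,\mathbf M^2)\|\gamma)+\frac1{2s}\sum_t\mathbb E\big\|\boldsymbol\mu+\sqrt{1-s}\,(\mathbf M\mathbf u_t-\mathbf v_t)\big\|^2\\&\le L\,D(p_c\|p_h)+\frac Ls\big(\|\boldsymbol\mu\|^2+\|\mathbf M-\mathbf I\|_F^2\big)+\frac1s\,\mathbb E\|\mathbf u-\mathbf v\|^2.\end{aligned}$$

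Since $b^2-1-2\log b\ge(b-1)^2$ for $b>0$, we have $\|\boldsymbol\mu\|^2+\|\mathbf M-\mathbf I\|_F^2\le2D(p_c\|p_h)$. As $1/s\le CJ$, the divergence bound follows. The Bretagnolle–Huber inequality $1-d_{\rm TV}\ge\frac12e^{-D}$ gives the error bound. ∎

For later use, let $N_s$ be the channel $\mathbf x\mapsto\sqrt{1-s}\,\mathbf x+\sqrt s\,\mathbf g$. It fixes $\gamma^L$ and commutes with shuffling. The same convexity argument shows that, for any law $Q$,

$$D(N_sQ\|\gamma^L)\le\frac{W^2(Q,\gamma^L)}{2s}.\tag{7}$$

## Appendix C: Proof of order-blind separability and Corollary 1

We may take the common marginal to be $\gamma$. If $\mathcal I_c$ is bounded by a constant, so is $\Phi_L^c$, and the claim is trivial because $\Phi_L^h\ge1$. Assume therefore that $\mathcal I_c$ exceeds a large constant.

**Step 1: Reduction to a divergence.** Let $\mathsf b=\int\sqrt{d\bar Q_c\,d\bar Q_h}$, so that $e_L\le\mathsf b/2$. The exchangeable law $Q_*=\sqrt{d\bar Q_c\,d\bar Q_h}/\mathsf b$ satisfies

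$$D(Q_*\|\bar Q_c)+D(Q_*\|\bar Q_h)=2\log(1/\mathsf b).$$

Apply Lemma 1 to each term, with $T$ the bag. This gives $W^2(\bar Q_c,\bar Q_h)\le8\kappa\log(1/\mathsf b)$.

The triangle inequality also gives $W^2(\bar Q_c,\bar Q_h)\ge\frac12W^2(\bar Q_c,\gamma^L)-W^2(\bar Q_h,\gamma^L)$. Put $Q^+=N_{s_0}Q_c$. By (7) and Proposition 1,

$$\log(1/e_L)\ge\frac cJ\,D(\bar Q^+\|\gamma^L)-CJ^3\Phi_L^h.\tag{8}$$

From now on, $\mathbf x\sim Q^+$. Let $k_m$ be the density of $(\mathbf x_t,\mathbf x_{t+m})$ for $m\ne0$, and set

$$k=k_1,\qquad\varphi=\min(k,L),\qquad\tau=\int k\varphi.$$

**Step 2: $\tau\ge c\,\Phi_L^c/\sqrt J$.** The canonical correlations of $k$ are $r_a^+=(1-s_0)r_a$. The corresponding function $\psi_+$ satisfies $\psi_+\ge\psi-C$ on $[0,1]$. Let $\theta$ minimize $L^{1-\theta}e^{\psi_+(\theta)}$ on $[0,1]$, and put $Z=\log(k/L)$. Write $\mathbb E_\theta$ for expectation under the density $k^{1+\theta}e^{-\psi_+(\theta)}$. Then

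$$\tau=L^{1-\theta}e^{\psi_+(\theta)}\,\mathbb E_\theta\min\big(e^{(1-\theta)Z},e^{-\theta Z}\big).$$

By (1), under this law $Z$ is a constant plus

$$\sum_a\frac{r_a^+}2\Big(\frac{g_a^2}{1-\theta r_a^+}-\frac{g_a'^2}{1+\theta r_a^+}\Big).$$

Its variance $v$ lies between $c\mathcal I_c$ and $C\mathcal I_c$. The third absolute central moments of the summands add up to at most $Cv$. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt v$ of the matching normal one. So for a large constant $b$, each interval of length $b$ with an endpoint at $\mathbb E_\theta Z$ has probability at least $c/\sqrt J$.

Now $\mathbb E_\theta Z=\psi_+'(\theta)-\log L$, and there are three cases.

- If $0<\theta<1$, the mean is zero and the integrand is at least $e^{-b}$ on both intervals.
- If $\theta=0$, the mean is nonnegative and the integrand is one on the right interval.
- If $\theta=1$, the mean is nonpositive and the integrand is one on the left interval.

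This proves the claim.

**Step 3: $D(\bar Q^+\|\gamma^L)\ge c\tau/J-C$.** Center $\varphi$ in both variables:

$$f(x,y)=\varphi(x,y)-\int\varphi(x,\cdot)\,d\gamma-\int\varphi(\cdot,y)\,d\gamma+\int\varphi.$$

The three integrals lie in $[0,1]$. Hence $|f-\varphi|\le2$, $\ -2\le f\le2L$, and $f^2\le2L\varphi+8$. Also $\|f\|_2^2\le\|\varphi\|_2^2\le\tau\le e^{2J}$.

Choose $U\subseteq\{1,\dots,L\}$ by independent fair coins, and put

$$h_j=\frac1L\sum_{i\in U\setminus\{j\}}f(\mathbf x_i,\mathbf x_j)\ \ge\ -2.$$

For $0<\eta\le1/4$, the product $\prod_{j\notin U}(1+\eta h_j)$ has mean one under $\gamma^L$, as is seen by conditioning on $U$ and its tokens. Its law is unchanged by shuffling $\mathbf x$. The variational inequality for $D$, together with $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, gives

$$D(\bar Q^+\|\gamma^L)\ge\eta\,\mathbb E\sum_{j\notin U}h_j-\eta^2\sum_j\mathbb Eh_j^2.\tag{9}$$

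By (1), $\|k_m-1\|_2^2\le CJr^{2|m|}$ whenever $Jr^{2|m|}\le1$. By Cauchy–Schwarz, we can therefore choose $1\le m_0\le CJ$ so that

$$\int|f|\,|k_m-1|\le r^{|m|/2}\qquad(|m|>m_0).\tag{10}$$

Call a pair $i\ne j$ *near* if $|i-j|\le m_0$, and *far* otherwise. Put

$$\tau'=\frac1L\sum_{\text{near }(i,j)}\mathbb E\varphi(\mathbf x_i,\mathbf x_j).$$

The pairs with $j=i+1$ give $\tau'\ge\tau/2$. Using $f\ge\varphi-2$ for near pairs, and (10) with $\int f=0$ for far pairs,

$$\mathbb E\sum_{j\notin U}h_j=\frac1{4L}\sum_{i\ne j}\mathbb Ef(\mathbf x_i,\mathbf x_j)\ge\frac{\tau'}4-CJ.$$

For the second moment, fix $U$ and split $h_j$ into three parts.

*Near terms.* By Cauchy–Schwarz, their second moments sum over $j$ to at most

$$\frac{2m_0}{L^2}\sum_{\text{near }(i,j)}\big(2L\,\mathbb E\varphi(\mathbf x_i,\mathbf x_j)+8\big)\le CJ(\tau'+1).$$

*Conditional means of the far terms.* With $m=j-i$,

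$$\mathbb E[f(\mathbf x_i,\mathbf x_j)\mid\mathbf x_j=y]=\int f(x,y)\big(k_m(x,y)-1\big)\,d\gamma(x).$$

This function is bounded by $2L$ in absolute value and has $1$-norm at most $r^{|m|/2}$. Its $2$-norm is thus at most $\sqrt{2L}\,r^{|m|/4}$. By the triangle inequality, this part of $h_j$ has second moment at most $C/L$.

*Conditional fluctuations of the far terms.* Given $\mathbf x_j$, the other tokens are jointly Gaussian with covariance at most $\kappa\mathbf I$. Each has covariance at least $(1-r^2)\mathbf I$. After whitening each token separately, their block correlation matrix $\boldsymbol\Omega$ satisfies $\boldsymbol\Omega\preceq C\mathbf I$.

This implies $\operatorname{Var}\sum_if_i(\mathbf x_i)\le C\sum_i\operatorname{Var}f_i(\mathbf x_i)$ for all square-integrable $f_i$, under the conditional law. Indeed, distinct Hermite degrees are uncorrelated, and degree $n$ has covariance form $[\boldsymbol\Omega_{ii'}^{\otimes n}]$. The block Schur product theorem gives

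$$C\mathbf I-[\boldsymbol\Omega_{ii'}^{\otimes n}]=\big[(C\mathbf I-\boldsymbol\Omega)_{ii'}\otimes\boldsymbol\Omega_{ii'}^{\otimes(n-1)}\big]\succeq0.$$

For a far pair, (10) gives $\mathbb Ef(\mathbf x_i,\mathbf x_j)^2\le\tau+2Lr^{|m|/2}$. This part of $h_j$ therefore has second moment at most $C(\tau+1)/L$.

Altogether, $\sum_j\mathbb Eh_j^2\le CJ(\tau'+1)$. Taking $\eta$ to be a small constant divided by $J$ in (9) proves Step 3.

Steps 2 and 3, inserted in (8), give the first assertion of Result 2. When $\mathbf A_h=0$ we have $\Phi_L^h=1$, and Result 1 completes (2). ∎

*Proof of Corollary 1.* Eventually we may take $r=1/2$. We have $J=O(\delta^2)$ and, uniformly on $[0,1]$, $\psi(\theta)=(1+o(1))\,\theta(1+\theta)\delta^2/2$. For finite $\lambda$, (2) and $e_L\le1/2$ show that the limit is

$$\min_{0\le\theta\le1}\Big[(1-\theta)\lambda+\frac{\theta(1+\theta)}2\Big].$$

The minimizer is the point of $[0,1]$ closest to $\lambda-\frac12$, which gives the stated formula. For $\lambda=\infty$, eventually $\Phi_L^c=e^{\psi(1)}$, and the limit is $1$. ∎

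## Appendix D: Proof of the exact limiting error

Put $S_\alpha=L^{-1/2}\sum_tH_\alpha(\mathbf x_t)$, a function of the bag. For a stationary Gaussian sequence with absolutely summable covariances, normalized sums of centered square-integrable functions are asymptotically jointly normal with their long-run covariances (Arcones, 1994). Thus, under $Q_i$, every finite collection of the $S_\alpha$ converges to the corresponding marginal of $\nu_i$.

Total variation is lower semicontinuous, and $d_{\rm TV}(\nu_c,\nu_h)$ is the supremum over finite marginals. Hence

$$\liminf_Ld_{\rm TV}(\bar Q_c,\bar Q_h)\ge d_{\rm TV}(\nu_c,\nu_h).$$

For the converse, we show that finitely many $S_\alpha$ almost determine each likelihood ratio. Fix one system and $\varepsilon>0$. Let $\Lambda_L$ and $\Lambda_L'$ be the densities of $\bar Q$ and $\bar Q^{(s_0/2)}$ relative to $\gamma^L$. Norms in this appendix refer to $\gamma^L$.

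We have $Q^{(s_0/2)}=N_{s'}Q^{(s_0)}$, where $(1-s')(1-s_0/2)=1-s_0$. By (7) and Proposition 1, $\int\Lambda_L'\log\Lambda_L'\,d\gamma^L$ is bounded in $L$. So there is an $M$, independent of $L$, with $\|\Lambda_L'-\min(\Lambda_L',M)\|_1\le\varepsilon$.

By (4), $\Lambda_L$ is the image of $\Lambda_L'$ under the Ornstein–Uhlenbeck operator that multiplies Hermite degree $n$ by $(1-s_0/2)^{n/2}$. This operator contracts the $1$-norm. Apply it to $\min(\Lambda_L',M)$ and discard all degrees above a large $n_0$, independent of $L$. We obtain a permutation-invariant polynomial $q_L$ with

$$\deg q_L\le n_0,\qquad\|q_L\|_2\le\sqrt M,\qquad\|\Lambda_L-q_L\|_1\le2\varepsilon.$$

Permutation-invariant polynomials in $L$ vectors are generated, as a graded algebra, by the power sums $\sum_t\mathbf x_t^\alpha$. Therefore $q_L=\pi_L(S)$, where $S=(S_\alpha)_{1\le|\alpha|\le n_0}$ and $\pi_L$ is a polynomial of degree at most $n_0$.

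Under $\gamma^L$, the vector $S$ converges with all moments to a standard Gaussian vector $g$. The Gram matrix of its monomials of degree at most $n_0$ thus converges to a positive definite matrix. It follows that the coefficients of $\pi_L$ are bounded for large $L$.

Use the same $n_0$ for both systems. Take a subsequence along which $d_{\rm TV}(\bar Q_c,\bar Q_h)$ tends to its limit superior and the two polynomials converge, say to $\pi_c$ and $\pi_h$. Then

$$2\limsup_Ld_{\rm TV}(\bar Q_c,\bar Q_h)\le\mathbb E|\pi_c(g)-\pi_h(g)|+4\varepsilon.$$

Choose a continuous $\zeta$ with $|\zeta|\le1$ and $\mathbb E[\zeta(g)(\pi_c-\pi_h)(g)]\ge\mathbb E|(\pi_c-\pi_h)(g)|-\varepsilon$. Along the subsequence,

$$\mathbb E[\zeta(g)(\pi_c-\pi_h)(g)]\le\lim\big(\mathbb E_{Q_c}\zeta(S)-\mathbb E_{Q_h}\zeta(S)\big)+4\varepsilon\le2d_{\rm TV}(\nu_c,\nu_h)+4\varepsilon.$$

Letting $\varepsilon\to0$ proves the limit formula.

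Finally, identity (3) at $\omega=0$, with $K_i$ in place of $\mathbf B$, shows that $\kappa^{-1}I\preceq\mathcal C_i\preceq\kappa I$. Take finite marginals with covariances $\mathbf C_c,\mathbf C_h$, and let $\lambda_j\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\mathbf C_h^{-1}\mathbf C_c$. Their Bhattacharyya coefficient $\mathsf b$ satisfies

$$\log\frac1{\mathsf b}=\frac12\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}},$$

which lies between $c\|\mathbf C_c-\mathbf C_h\|_F^2$ and $C\|\mathbf C_c-\mathbf C_h\|_F^2$. Their Bayes error lies between $\mathsf b^2/4$ and $\mathsf b/2$. Increasing the marginals to the whole sequence gives the stated bounds. ∎
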